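\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand\lmc{\mathcal{M}}
\newcommand\bd{\mathit{bd}_\alpha}
\newcommand\tva{\mathit{tv}_\alpha}
\newcommand\ga{\Gamma_\alpha}
\newcommand\da{\Delta_\alpha}
\newcommand\NP{\mathbf{NP}}
\newcommand\bdp{\textsc{BD-threshold}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{A Vertex Argument for Computing Skewed~Bisimilarity~Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Vertex Argument for Skewed Bisimilarity Distances}
\institute{}
\maketitle

\begin{abstract}
The skewed bisimilarity distance of a labelled Markov chain bounds the parameter $\delta$ of $\epsilon,\delta$-differential privacy. Chistikov, Murawski and Purser showed that, for finite chains with rational probabilities and rational $e^\epsilon\ge 1$, it can be computed exactly in polynomial time with an $\NP$ oracle. We give a short proof of their theorem. An averaging argument borrowed from bilevel programming shows that the distance can be read off a vertex of one explicit polytope. The rest follows from Cramer's rule and polynomial-time linear programming. The proof needs no quantified linear arithmetic, no dual form of the Kantorovich lifting and no continued fractions.
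\end{abstract}

\section{Introduction}

A bisimilarity distance~\cite{DGJP04} replaces the yes-or-no verdict of probabilistic bisimulation with a number that says how differently two states behave. Differential privacy~\cite{DMNS06} asks a similar question: how much does an observer's view of a system change when a secret input is modified? In its approximate form, it allows the probability of an observable event to grow by a factor $\alpha=e^\epsilon$ and then by an additive term~$\delta$.

Chistikov, Murawski and Purser~\cite{CMP18} connected the two notions for finite \emph{labelled Markov chains (LMCs)}. They defined a distance $\bd$ as the least fixed point of an operator $\ga$ and showed that it provides a valid value of $\delta$. Their main theorem says that $\bd$ can be computed in polynomial time with an $\NP$ oracle. Here and throughout, the transition probabilities and $\alpha\ge1$ are rational.

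Their proof has three stages. First, they describe the least fixed point by a formula of linear real arithmetic with alternating quantifiers, and apply a theorem of Sontag~\cite{Son85} to bound its bit size. Second, they derive a transportation problem dual to the one defining $\ga$. This gives a bilinear system of constraints and, after another size argument, an $\NP$ bound for the threshold problem. Third, they approximate the distance by binary search and recover its exact value by continued fractions.

We prove the same theorem more directly. The condition $\ga(d)\sqsubseteq d$ says that, for each pair of states, a linear inequality holds for \emph{all} test functions allowed by $d$. If we only ask for \emph{one} test function per pair, and treat its values as variables, we obtain a polytope $Q$. Now $\bd$, together with optimal test functions, is a point of $Q$, and hence an average of vertices. The test functions at each of these vertices must be optimal too, since improving one of them would improve the average. So each of the vertices carries a pre-fixed point of $\ga$. These pre-fixed points lie above $\bd$ and average to $\bd$, so they all equal $\bd$ (Lemma~\ref{lem:vertex}).

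Cramer's rule then gives an explicit bound, of polynomial bit size, on a common denominator of all the distances (Theorem~\ref{thm:size}). Guessing a pre-fixed point of that size puts the threshold problem in $\NP$ (Theorem~\ref{thm:np}). Under a suitable encoding, the lexicographically first correct guess is $\bd$ itself, and the oracle reveals it bit by bit (Theorem~\ref{thm:main}). These are Theorems 1--3 of~\cite{CMP18}, and we use no result of that paper to prove them. Besides Tarski's theorem, which is needed to define $\bd$, we rely only on two textbook facts, stated in Section~\ref{sec:polytope}.

\paragraph{\bf Related Work}
The closest work is~\cite{CMP18}. The definitions come from there, as do the idea of certifying upper bounds by pre-fixed points and the observation that $\ga$ can be evaluated by linear programming. The same authors later introduced a tighter, asymmetric distance with the same oracle bound, and another bound on $\delta$ that is computable in polynomial time~\cite{CMP19}.

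For $\alpha=1$ one obtains the classical bisimilarity distance, which Chen et al.~\cite{CBW12} compute in polynomial time. Bacci et al.~\cite{BBLM17} express a discounted distance as a linear program of polynomial size. Like our polytope, their program gives each pair of states its own test variables. Recently, Suilen and P\'erez~\cite{SP26} obtained a polynomial-time algorithm for discounted distances on Markov decision processes, using a new fixed-point algorithm for contractions. The operator $\ga$ is in general not a contraction (Remark~\ref{rem:many}).

The averaging argument comes from linear bilevel programming, where it is classical that optima occur at vertices of the joint constraint polytope; see Candler and Townsley~\cite{CT82} and, for the form we use, Bialas and Karwan~\cite{BK84}. Buchheim~\cite{Buc23} shows that the decision version of that problem is in $\NP$ by guessing optimal bases. Finding a lexicographically extremal witness with an oracle is also standard~\cite{Kre88}. Our contribution is to see that $\bd$ has this bilevel structure and that these ideas suffice for the whole theorem. We give both arguments in full.

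Sections~\ref{sec:lmc}--\ref{sec:bd} recall the setting, and Sections~\ref{sec:polytope} and~\ref{sec:comp} contain the proof. The appendix, which the proof does not use, shows why $\bd$ bounds $\delta$.

\section{Labelled Markov Chains}\label{sec:lmc}

\begin{definition}
An \emph{LMC} $\lmc=\langle S,\Sigma,\mu,\ell\rangle$ consists of finite nonempty sets $S$ of states and $\Sigma$ of labels and, for each $s\in S$, a probability distribution $\mu_s$ on $S$ and a label $\ell(s)\in\Sigma$.
\end{definition}

We put $n=|S|$ and write $\mu_s\cdot f=\sum_{u\in S}\mu_s(u)f(u)$ for $f\in[0,1]^S$. A run from $s$ starts in $s_0=s$ and draws each $s_{i+1}$ from $\mu_{s_i}$. An observer sees only the trace $\ell(s_0)\ell(s_1)\cdots$. Its distribution $\nu_s$ is a probability measure on the $\sigma$-algebra $\mathcal F$ generated by those subsets of $\Sigma^\omega$ that depend on finitely many letters.

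\section{Differential Privacy}\label{sec:dp}

Let $\alpha=e^\epsilon\ge 1$. Two states $s,t$ satisfy \emph{$\epsilon,\delta$-differential privacy} if, for all $E\in\mathcal F$, we have $\nu_s(E)\le\alpha\nu_t(E)+\delta$ and $\nu_t(E)\le\alpha\nu_s(E)+\delta$. The following notation, due to Barthe et al.~\cite{BKOZ12}, combines the two inequalities.

\begin{definition}[Skewed Distance]
For $x,y\ge0$, put
\[
\da(x,y)=\max\{x-\alpha y,\ y-\alpha x,\ 0\}.
\]
\end{definition}

The best $\delta$ for $s,t$ is thus $\tva(s,t)=\sup_{E\in\mathcal F}\da(\nu_s(E),\nu_t(E))$. Whether it exceeds a given threshold is undecidable, already for $\alpha=1$~\cite{Kie18}. This is the reason for working with an upper bound.

\section{Skewed Bisimilarity Distance}\label{sec:bd}

For $d\in[0,1]^{S\times S}$, the set of \emph{test functions} allowed by $d$ is
\[
L(d)=\{f\in[0,1]^S \mid \da(f(u),f(v))\le d(u,v)\text{ for all }u,v\in S\}.
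\]
It is compact and contains the zero function.

\begin{definition}[Skewed Bisimilarity Distance~\cite{CMP18}]
Define an operator $\ga$ on $[0,1]^{S\times S}$ by
\[
\ga(d)(s,t)=
\begin{cases}
\displaystyle\max_{f\in L(d)}\da(\mu_s\cdot f,\ \mu_t\cdot f) & \text{if }\ell(s)=\ell(t),\\
1 & \text{otherwise.}
\end{cases}
\]
The distance $\bd$ is its least fixed point in the pointwise order $\sqsubseteq$.
\end{definition}

The maximum above is the \emph{skewed Kantorovich distance} between $\mu_s$ and $\mu_t$. Since $L(d)$ grows with $d$, the operator is monotone. By Tarski's theorem~\cite{Tar55}, $\bd$ exists and lies below every \emph{pre-fixed point}:
\begin{equation}\label{eq:least}
\ga(d)\sqsubseteq d\quad\Longrightarrow\quad\bd\sqsubseteq d.
\end{equation}
Every matrix $\ga(d)$ is symmetric, so $\bd$ is symmetric as well. The link with privacy is the following lemma from~\cite{CMP18}, proved in the appendix.

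\begin{lemma}\label{lem:sound}
$\tva\sqsubseteq\bd$.
\end{lemma}

\begin{example}[Randomised Response]\label{ex:rr}
Let $s,t$ share a label, and let $y,z$ be absorbing states with two further labels. Suppose that $s$ moves to $y,z$ with probabilities $\frac34,\frac14$, and $t$ with probabilities $\frac14,\frac34$. States with different labels are at distance $1$, so a test function in $L(\bd)$ can take any values in $[0,1]$ at $y$ and $z$. We have
\[
\mu_s\cdot f-\alpha\,\mu_t\cdot f=\tfrac{3-\alpha}{4}f(y)+\tfrac{1-3\alpha}{4}f(z),
\]
and the other direction is symmetric. Hence $\bd(s,t)=\max\{\frac{3-\alpha}{4},0\}$.
\end{example}

\begin{remark}\label{rem:many}
Let $\lmc$ consist of two absorbing states with the same label. Then every symmetric $d$ with zero diagonal is a fixed point of $\ga$. So fixed points can be irrational, and a proof that $\bd$ is rational must use its minimality.
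\end{remark}

\section{A Polytope for Skewed Kantorovich Distances}\label{sec:polytope}

By a \emph{polytope} we mean a bounded subset of $\mathbb R^m$ defined by finitely many non-strict linear inequalities. We use the following standard facts.

\begin{fact}[{\cite[Chapter 8]{Sch86}}]\label{f:vertex}
Each point of a polytope in $\mathbb R^m$ is a convex combination of its vertices. Each vertex is the unique solution of some $m$ of the defining inequalities, read as equations.
\end{fact}

\begin{fact}[Khachiyan; see {\cite[Chapter 13]{Sch86}}]\label{f:lp}
Linear programs with rational data can be solved in polynomial time.
\end{fact}

We begin by writing the definitions in linear terms. A function $f\in[0,1]^S$ belongs to $L(d)$ exactly when
\begin{equation}\label{eq:test}
f(u)-\alpha f(v)\le d(u,v)\ \text{ and }\ f(v)-\alpha f(u)\le d(u,v)\quad\text{for all }u,v\in S.
\end{equation}
These inequalities are linear in $d$ and $f$ \emph{jointly}. For each ordered pair $(s,t)$, define the affine function
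\[
g_{st}(f)=
\begin{cases}
\mu_s\cdot f-\alpha\,\mu_t\cdot f & \text{if }\ell(s)=\ell(t),\\
1 & \text{otherwise.}
\end{cases}
\]
Then $\ga(d)(s,t)=\max_{f\in L(d)}\max\{g_{st}(f),g_{ts}(f),0\}$. Consequently, a symmetric $d\in[0,1]^{S\times S}$ is a pre-fixed point if and only if
\begin{equation}\label{eq:pre}
g_{st}(f)\le d(s,t)\qquad\text{for all }s,t\in S\text{ and all }f\in L(d).
\end{equation}
Our polytope imposes this inequality for just one test function per pair.

\begin{definition}
Let $Q$ be the set of tuples $(d,(f_{st})_{s,t\in S})$ in which $d\in[0,1]^{S\times S}$ is symmetric and, for all $s,t\in S$,
\[
f_{st}\in L(d)\qquad\text{and}\qquad g_{st}(f_{st})\le d(s,t).
\]
\end{definition}

By~\eqref{eq:test}, $Q$ is a polytope in $\mathbb R^m$, where $m=n^2+n^3$.

\begin{lemma}\label{lem:vertex}
Some vertex of $Q$ has first component $\bd$.
\end{lemma}

\begin{proof}
For each pair $(s,t)$, choose $f_{st}$ to maximise $g_{st}$ over $L(\bd)$. As $\bd$ is symmetric and satisfies~\eqref{eq:pre}, the tuple $(\bd,(f_{st}))$ lies in $Q$. Write it as a convex combination of vertices, with all weights positive:
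\[
(\bd,(f_{st}))=\sum_i\lambda_i\,(d^i,(f^i_{st})),\qquad\lambda_i>0,\quad\sum_i\lambda_i=1.
\]

We claim that every $d^j$ satisfies~\eqref{eq:pre}. Take $s,t\in S$ and $h\in L(d^j)$, and put $h$ in the place of $f^j_{st}$ in the average:
\[
f'=\lambda_jh+\sum_{i\ne j}\lambda_if^i_{st}.
\]
Averaging the inequalities~\eqref{eq:test} shows that $f'\in L(\sum_i\lambda_id^i)=L(\bd)$. Since $f_{st}$ is a maximiser and $g_{st}$ is affine,
\[
0\ \ge\ g_{st}(f')-g_{st}(f_{st})\ =\ \lambda_j\bigl(g_{st}(h)-g_{st}(f^j_{st})\bigr).
\]
Hence $g_{st}(h)\le g_{st}(f^j_{st})\le d^j(s,t)$, where the last inequality is a constraint of~$Q$. This proves the claim.

By~\eqref{eq:least}, we now have $\bd\sqsubseteq d^j$ for every $j$. But $\sum_j\lambda_j(d^j-\bd)=0$, so $d^j=\bd$ for every $j$.
\qed
\end{proof}

\section{Computing $\bd$}\label{sec:comp}

The \emph{input} consists of an LMC $\lmc$ with rational transition probabilities and a rational $\alpha\ge1$, all numbers being written as fractions of binary integers. (Example~\ref{ex:rr} shows that $\bd$ can be irrational if $\alpha$ is.) Let $D$ be the product of all the denominators in the input, including that of $\alpha$, and put
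\[
N=\bigl((\alpha+2)D\bigr)^m,\qquad\text{where }m=n^2+n^3.
\]
The integer $N$ has polynomially many bits and is computable in polynomial time.

In each inequality defining $Q$, the absolute values of the coefficients of the variables add up to at most $\alpha+2$. Multiplying the inequality by $D$ makes its coefficients and its constant term integers. By Fact~\ref{f:vertex}, the vertex from Lemma~\ref{lem:vertex} therefore solves an integer system $Ax=c$, where $A$ is a nonsingular $m\times m$ matrix with
\[
|\det A|\ \le\ \prod_{i=1}^m\sum_{j=1}^m|A_{ij}|\ \le\ N.
\]
By Cramer's rule, $|\det A|$ is a common denominator of the coordinates of this vertex. We have proved the following.

\begin{theorem}\label{thm:size}
For every input $(\lmc,\alpha)$, the values of $\bd$ are rational and have a common denominator $q\le N$. In particular, their bit size is polynomial in that of the input.
\end{theorem}

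The decision problem \bdp{} asks whether $\bd(s,t)\le\theta$, given an input $(\lmc,\alpha)$, two states $s,t$ and a rational $\theta$.

Call $(q,a)$ a \emph{certificate} if $q\in\{1,\dots,N\}$, the matrix $a\in\{0,\dots,q\}^{S\times S}$ is symmetric, and $a/q$ is a pre-fixed point of $\ga$. Certificates have polynomial size. By Fact~\ref{f:lp}, they can be recognised in polynomial time, because checking~\eqref{eq:pre} for a given $d$ amounts to $n^2$ linear programs over $L(d)$. Every certificate satisfies $\bd\sqsubseteq a/q$ by~\eqref{eq:least}, and some certificate satisfies $\bd=a/q$ by Theorem~\ref{thm:size}. So $\bd(s,t)\le\theta$ holds if and only if there is a certificate with $a(s,t)/q\le\theta$. The same is true with $<$ in place of $\le$.

\begin{theorem}\label{thm:np}
\bdp{} belongs to $\NP$, and so does its strict variant.
\end{theorem}

To compute the distance, we order the certificates so that $\bd$ comes first. Write $\|d\|=\sum_{s,t}d(s,t)$ and give a certificate $(q,a)$ the \emph{key}
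\[
k=\bigl\lfloor N^2\,\|a/q\|\bigr\rfloor.
\]
Suppose that $(q,a)$ and $(q',a')$ are certificates with $a/q=\bd\ne a'/q'$. As $\bd\sqsubseteq a'/q'$, the difference $\|a'/q'\|-\|a/q\|$ is positive. It is also an integer multiple of $1/(qq')$, so it is at least $1/N^2$. Hence $(q',a')$ has a strictly larger key than $(q,a)$. It follows that every certificate with the smallest key represents $\bd$.

The \emph{code} of a certificate is the binary word that lists $k$, then $q$, then the entries of $a$. Each of these numbers is at most $n^2N^2$. We write each with the most significant bit first, padded with leading zeros to the bit length $w$ of $n^2N^2$. The lexicographically first code then has the smallest key, and so represents $\bd$.

Codes have length $(n^2+2)w$ and can be recognised in polynomial time. Thus the question ``given $\lmc$, $\alpha$ and a word $x$, does some code begin with $x$?'' is in $\NP$. Starting from the empty word $x$, ask the oracle whether some code begins with $x0$. Append $0$ to $x$ if so, append $1$ if not, and repeat. After $(n^2+2)w$ queries, $x$ is the first code, and we output its matrix $a/q$. This completes the proof of the main theorem.

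\begin{theorem}\label{thm:main}
Given an LMC with rational transition probabilities and a rational $\alpha\ge1$, all values of $\bd$ can be computed exactly in polynomial time with an $\NP$ oracle.
\end{theorem}

\section{Conclusion and Further Work}

The three complexity results of~\cite{CMP18} follow from the fact that $\bd$ appears at a vertex of $Q$. The proof of this fact treats all $\alpha\ge1$ alike. It uses only that the constraints on test functions are jointly linear, that the functions $g_{st}$ are affine, and that $\bd$ is the least pre-fixed point.

Lemma~\ref{lem:vertex} does not say which vertex to take, so it does not remove the oracle. In particular, minimising $\|d\|$ over $Q$ is of no use: with all test functions equal to zero, the constraints allow distance $0$ between any two states with the same label. We do not address whether $\bd$ can be computed in polynomial time. A natural next step is to ask whether $\ga$ can be transformed so that the algorithm for contractions used in~\cite{SP26} applies to it.

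\appendix

\section{Proving Lemma~\ref{lem:sound}: $\tva\sqsubseteq\bd$}

As in~\cite{CMP18}, we use induction on the length of prefixes. To pass to arbitrary events we use the monotone class theorem~\cite[Section 3]{Bil86}: if a family of sets contains an algebra and is closed under limits of increasing and of decreasing sequences, then it contains the $\sigma$-algebra generated by that algebra.

\begin{proof}
For $E\in\mathcal F$, define $f_E(u)=\nu_u(E)$. The lemma says that $f_E\in L(\bd)$ for every $E$.

Suppose first that $E$ depends only on the first $k$ letters, and use induction on $k$. If $k=0$, then $f_E$ is constant and lies in $L(\bd)$. Let $k>0$ and fix $s,t\in S$. If their labels differ, then $\da(f_E(s),f_E(t))\le1=\bd(s,t)$. If both have label $b$, then $E'=\{x\in\Sigma^\omega\mid bx\in E\}$ depends only on the first $k-1$ letters, so $f_{E'}\in L(\bd)$. Conditioning on the first transition gives
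\[
\da(f_E(s),f_E(t))=\da(\mu_s\cdot f_{E'},\ \mu_t\cdot f_{E'})\le\ga(\bd)(s,t)=\bd(s,t).
\]

The events treated so far form an algebra that generates $\mathcal F$. If events $E_i$ increase or decrease to $E$, then $f_{E_i}\to f_E$. Since $L(\bd)$ is closed, the family $\{E\in\mathcal F\mid f_E\in L(\bd)\}$ is closed under such limits, and therefore equals $\mathcal F$.
\qed
\end{proof}

\end{document}
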